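\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{The Price of Numerical Stability on the Critical Path. Application to Cholesky Inversion.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric positive definite matrix of order $n$, stored in $t\times t$ tiles, can be inverted with a critical path only four tasks longer than that of its Cholesky factorization. We ask whether such an inversion can be numerically stable, in the mixed forward-backward sense. Of the six classical variants, we show that only the one with the longest critical path is stable. The other five can lose a factor of order $\sqrt{\kappa}$ in IEEE arithmetic, where $\kappa$ is the condition number. We then consider every algorithm made of the tiled factorization and a fixed graph of tile sums, products, triangular solves and triangular inversions, on tiles of order at least two. In the standard model of rounding, the fastest stable algorithm of this class ends $\Theta(\log t)$ tasks after the factorization. The upper bound is attained by a new variant which uses $(1+o(1))n^3$ flops and $O(t^2)$ tiles of storage.
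\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A tiled algorithm cuts a matrix of order $n=tb$ into $t\times t$ tiles of order $b$ and organizes the computation as a directed acyclic graph (DAG) of BLAS and LAPACK tasks~\cite{BLKD,QO}. No number of cores can execute the DAG faster than its longest path, the critical path. Variants which agree in exact arithmetic may have very different critical paths. They also commit different rounding errors, and our subject is the relation between the two.

The Cholesky inversion of a symmetric positive definite (SPD) matrix $A$ computes
\[
A=LL^T,\qquad T=L^{-1},\qquad X=T^TT,
\]
in three steps called TILE\_POTRF, TILE\_TRTRI and TILE\_LAUUM, for a total of $n^3$ flops. Its variants were derived in~\cite{BGG} and tiled in~\cite{QO,ABDKLR}. Bouwmeester and Langou~\cite{BL} compared six variants of the second step. The factorization has a critical path of $3t-2$ tasks, and they found that the best variant completes the whole inversion in $3t+2$. We ask {\em how soon after the factorization a numerically stable inversion can end.}

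We write $\|\cdot\|$ for the spectral norm and $\kappa(A)=\|A\|\|A^{-1}\|$. A computed inverse $\hat X$ is judged by its mixed forward-backward error and by its relative residual,
\[
\omega=\inf_{\tilde A}\ \max\left(\frac{\|\tilde A-A\|}{\|A\|},\frac{\|\hat X-\tilde A^{-1}\|}{\|A^{-1}\|}\right),
\qquad
\rho=\frac{\|\hat XA-I\|}{\kappa(A)}.
\]
From $\hat XA-I=\tilde A^{-1}(A-\tilde A)+(\hat X-\tilde A^{-1})A$ we get $\rho\le3\omega$ whenever $\omega\kappa(A)<1/2$. We prove our upper bounds for $\omega$ and our lower bounds for $\rho$.

We use the standard model of rounding: the data are real numbers, and the result of each scalar operation is multiplied by its own factor $1+\xi$, with $|\xi|\le u$. The kernels are the conventional ones. That is, each output entry is a sum, in any order, of products and of at most one operand entry, followed in TRSM, TRTRI and POTRF by a division or a square root. For given $t$ and $b$, an algorithm is {\em stable} if there is a constant $p$ such that, whenever $pu\kappa(A)\le1$, every run completes with $\omega\le pu$. In our positive results $p$ is a polynomial in $n$. Our negative results exclude every $p$.

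We obtain three results.
\begin{enumerate}
\item Variant 4, whose critical path is $9t-6$ tasks in-place and $5t$ out-of-place, is stable. For $t\ge4$ and $b\ge3$, the other five variants are not.
\item Let $t\ge3$ and $b\ge2$, and add to TILE\_POTRF any fixed DAG of tile sums, products, triangular solves and triangular inversions. If the result is a stable inversion, its critical path exceeds $3t-2+\log_3(t-2)$ tasks.
\item This class contains a stable variant with a critical path of $3t+O(\log t)$ tasks which performs $(1+o(1))n^3$ flops as $t$ grows.
\end{enumerate}

The closest error analysis is that of Du Croz and Higham~\cite{DH}; see also~\cite[Ch.~14]{H}. They showed that a method of triangular inversion generally controls only one of $TL-I$ and $LT-I$, and they bounded the residuals of inverses formed from triangular factors. The analogous weakness of Gauss--Jordan elimination goes back to~\cite{PW}, and its residual bound for SPD systems carries a factor $\sqrt\kappa$~\cite[\S14.4]{H}. A small $\omega$ is what the Newton iteration for the polar decomposition asks of its inverses~\cite{KZ,BX}, and Byers and Xu~\cite{BX} obtain it through bidiagonalization. We know of no earlier proof of it for a Cholesky inversion. Particular parallel or recursive methods are analyzed in~\cite{H95,DDH}, and Zhang~\cite{Z} studies a different loss of accuracy in triangular inversion, caused by emulated products. The idea that requiring stability can raise the complexity of a problem appears in Miller's work on matrix multiplication~\cite{M}. Our new variant combines two known devices: inversion of diagonal blocks~\cite{R,WSH} and refinement in working precision~\cite{JW,S}.

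As in~\cite{BL}, a path is measured either by its number of tasks or with the flop-based weights of Table~\ref{tab:weights}. We add the kernel GEADD, a GEMM with an identity factor, and charge it one unit, like a copy. Terms of order $b^2$ per task are neglected in flop counts.

\begin{table}[htbp]
\centering
\begin{tabular}{cc}
\hline\hline
Kernel & Weight (unit of $b^3/3$ flops)\\
\hline
POTRF, TRTRI, LAUUM, GEADD, COPY & 1\\
TRSM, TRMM, SYRK & 3\\
GEMM & 6\\
\hline
\end{tabular}
\caption{Flop-based weights}\label{tab:weights}
\end{table}

We rely on three textbook bounds, valid for any order of summation~\cite[\S3.5 and Theorems~8.5, 10.3, 10.7]{H}. Let $\varepsilon=c_0n^2u$ with a suitable absolute constant $c_0$, and suppose $\varepsilon\kappa(A)\le1/10$. The factorization completes, and from now on $L$ denotes the computed factor. For matrices of dimensions at most $n$,
\begin{align}
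\|LL^T-A\|&\le\varepsilon\|A\|,\label{eq:chol}\\
\|\mathrm{fl}(C\pm PQ)-(C\pm PQ)\|&\le\varepsilon(\|C\|+\|P\|\|Q\|).\label{eq:prod}
\end{align}
Third, if $D$ is triangular and $Z$ is computed from $DZ=I$, or from $ZD=I$, by substitution, then the residual of that equation has norm at most $\varepsilon\|D\|\|Z\|$.

We put $k=\kappa(L)$, so that $k^2\le\frac54\kappa(A)$ by~\eqref{eq:chol}. A diagonal block $D$ of $L$ satisfies $\|D\|\le\|L\|$ and $\|D^{-1}\|\le\|L^{-1}\|$. For such a block, the norm $r$ of the residual above obeys $r\le\varepsilon k(1+r)$, and hence
\begin{equation}\label{eq:subst}
\|DZ-I\|\le2\varepsilon k,\qquad\text{respectively}\qquad\|ZD-I\|\le2\varepsilon k.
\end{equation}

We go through the algorithm backwards. Section~\ref{sec:lauum} finds what TILE\_LAUUM needs from $T$, and Section~\ref{sec:trtri} determines which variants of TILE\_TRTRI provide it. Section~\ref{sec:lower} proves the lower bound for the complete algorithm (CHOLINV), and Section~\ref{sec:upper} gives the variant which matches it.

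\section{Error analysis of the triangular product - TILE\_LAUUM}\label{sec:lauum}

We show that a small residual $TL-I$ makes the whole inversion stable. Suppose that, for some $\varphi$ with $\varphi\kappa(A)\le1/10$,
\begin{equation}\label{eq:hyp}
\|LL^T-A\|\le\varphi\|A\|,\qquad \|TL-I\|_F\le\varphi k,\qquad \|\hat X-T^TT\|\le\varphi\|T\|^2.
\end{equation}
Let $B=LL^T$. Then $\|B\|\le\frac{11}{10}\|A\|$, $\|B^{-1}\|\le\frac{10}9\|A^{-1}\|$ and $\varphi k^2\le1/8$. Both $\omega$ and~\eqref{eq:hyp} are invariant under scaling, so we may assume that $\|B\|=\|B^{-1}\|=k$.

With $F=TL-I$ and $G=F+F^T+F^TF$, we have
\[
T^TT=L^{-T}(I+G)L^{-1},\qquad \|G\|_F\le3\varphi k.
\]
The idea is to share $G$ between the data and the result. Take a singular value decomposition $L=U\Sigma V^T$ and define the symmetric matrix $E$ by
\[
(U^TEU)_{ij}=\frac{(V^TGV)_{ij}}{\sigma_i\sigma_j+(\sigma_i\sigma_j)^{-1}}.
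\]
Every denominator is at least 2, so $\|E\|\le\frac32\varphi k$ and $\|B^{-1}\|\|E\|\le1/2$. By construction $G=L^TEL+L^{-1}EL^{-T}$. Thus
\[
T^TT=B^{-1}+B^{-1}EB^{-1}+E=\tilde A^{-1}+E,\qquad \tilde A=B(B+E)^{-1}B.
\]
Since $\tilde A-B=-(I+EB^{-1})^{-1}E$,
\[
\|\tilde A-A\|\le2\|E\|+\varphi\|A\|\le3\varphi\|B\|+\varphi\|A\|\le5\varphi\|A\|.
\]
Moreover $\|T\|^2\le(1+\varphi k)^2\|B^{-1}\|\le2\|B^{-1}\|$, so that
\[
\|\hat X-\tilde A^{-1}\|\le\|E\|+\varphi\|T\|^2\le\tfrac72\varphi\|B^{-1}\|\le5\varphi\|A^{-1}\|.
\]
We have proved the following criterion.

\begin{theorem}\label{thm:criterion}
If~\eqref{eq:hyp} holds and $\varphi\kappa(A)\le1/10$, then $\omega\le5\varphi$.
\end{theorem}

The other residual gives less. If $H=LT-I$ has norm at most $2\varepsilon k$, then $T^TT=(I+H)^TB^{-1}(I+H)$. The choice $\tilde A=B$, together with~\eqref{eq:chol} and~\eqref{eq:prod}, yields
\begin{equation}\label{eq:weak}
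\omega=O\big(\varepsilon\sqrt{\kappa(A)}\big).
\end{equation}

\section{Error analysis of the six variants - TILE\_TRTRI}\label{sec:trtri}

Table~\ref{tab:variants} gives the arithmetic of the six variants for $i>j$. Variants 1 to 3 are those of~\cite{BGG}, and we take Variants 4 to 6 to be their mirror images about the antidiagonal. The symbols $\backslash$ and $/$ denote triangular solves. The tiles $T_{ii}$ are computed by substitution, from $L_{ii}T_{ii}=I$ in Variants 1 to 3 and from $T_{ii}L_{ii}=I$ in the others. Buffers and the order of the sums play no role in this section.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cl}
\hline\hline
Variant & Recurrence\\
\hline
1 & $T_{ij}=-L_{ii}\backslash\sum_{j\le l<i}L_{il}T_{lj}$\\
2 & $Y_{ij}=L_{ii}\backslash(L_{ij}-\sum_{j<l<i}L_{il}Y_{lj})$,\quad $T_{ij}=-Y_{ij}/L_{jj}$\\
3 & $M_{ij}=-L_{ij}/L_{jj}$,\quad $T_{ij}=L_{ii}\backslash Y_{ij}$,\quad $Y_{ij}=M_{ij}+\sum_{j<l<i}M_{il}Y_{lj}$\\
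4 & $T_{ij}=-(\sum_{j<l\le i}T_{il}L_{lj})/L_{jj}$\\
5 & $Y_{ij}=(L_{ij}-\sum_{j<l<i}Y_{il}L_{lj})/L_{jj}$,\quad $T_{ij}=-L_{ii}\backslash Y_{ij}$\\
6 & $M_{ij}=-L_{ii}\backslash L_{ij}$,\quad $T_{ij}=Y_{ij}/L_{jj}$,\quad $Y_{ij}=M_{ij}+\sum_{j<l<i}Y_{il}M_{lj}$\\
\hline
\end{tabular}
\caption{Variants of TILE\_TRTRI}\label{tab:variants}
\end{table}

Read entry by entry, Variant 4 solves $TL=I$ by substitution. By~\eqref{eq:chol}--\eqref{eq:subst}, Theorem~\ref{thm:criterion} applies with $\varphi=2\sqrt n\,\varepsilon$, so this variant is stable. Variant 1 solves $LT=I$ by substitution and therefore satisfies~\eqref{eq:weak}.

One matrix of order four defeats all the variants but the fourth. We work in binary IEEE arithmetic with rounding to nearest and without underflow or overflow. Let $\delta$ be a power of two with $4u\le\delta^2\le1/16$, and put $d=1/\delta$ and $\eta=ud/4$. Then $4u\le\eta/\delta\le1/16$ and $\eta^2\le u/64$. The matrices
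\[
A=\begin{bmatrix}1&1&\eta&0\\1&1+\delta^2&\delta+\eta&\delta\\ \eta&\delta+\eta&2&2\\0&\delta&2&2+\delta^2\end{bmatrix},
\qquad
L=\begin{bmatrix}1&&&\\1&\delta&&\\ \eta&1&1&\\0&1&1&\delta\end{bmatrix}
\]
have floating point entries, and $LL^T=A+\eta^2e_3e_3^T$. Direct inversion gives $\|L^{-1}\|_F^2\le2+6d^2+\eta^2d^2\le7d^2$. Hence $\lambda_{\min}(A)\ge\delta^2/7-\eta^2\ge\delta^2/8$. The row sums give $\|A\|\le5$, so $A$ is SPD and $\kappa(A)\le40d^2$.

The computed factor of $A$ is exactly $L$. Indeed, the only inexact sum is the third pivot $2-\eta^2-1$, which is evaluated as 1 in any order.

Let $L_0$ be $L$ with $\eta$ replaced by zero, and let
\[
T_0=L_0^{-1}=\begin{bmatrix}1&&&\\-d&d&&\\ d&-d&1&\\0&0&-d&d\end{bmatrix}.
\]
We check that each of the five variants returns $T_0$.
\begin{itemize}
\item For Variants 1 to 3, use blocks of order one. The entry $\eta$ is used only for $T_{31}$, in the sum $\pm(d-\eta)=\pm d(1-u/4)$, which rounds to $\pm d$.
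\item For Variant 5, use blocks of orders two and two. The entry $\eta$ is used only in the solve $(\eta,1)/\left[\begin{smallmatrix}1&0\\1&\delta\end{smallmatrix}\right]=(\eta-d,d)$, whose first entry rounds to $-d$.
\item For Variant 6, use blocks of orders one and three. The entry $\eta$ is used only in the forward substitution with right-hand side $(1,\eta,0)^T$. Its second unknown is $\eta-d$, which rounds to $-d$.
\end{itemize}
After this rounding, each run coincides with the run on $L_0$. That run is exact, because all its intermediate values are zero or signed powers of two.

These partitions can be realized with any $t\ge4$ and $b\ge3$. In the first case we take $A\otimes I_b$. In the other two we put an identity block of order $b-2$ or $b-1$ before $A$. We then pad with an identity block up to order $n$. None of this changes the condition number.

The product $\hat X=T_0^TT_0$ is formed exactly, since its partial sums are integers of modulus at most $1+2d^2\le1/u$. So $\hat XA-I=\hat X(A-L_0L_0^T)$. The first column of $A-L_0L_0^T$ is $\eta e_3$, and $\hat X_{33}=1+d^2$. Thus
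\begin{equation}\label{eq:example}
\|\hat XA-I\|\ge\eta d^2=\tfrac14ud^3\ge2^{-10}u\,\kappa(A)^{3/2}.
\end{equation}
In particular $\rho/u\ge d/160$. We may fix $d$ as large as we like and then let $u$ tend to zero, which excludes every constant $p$.

\begin{theorem}\label{thm:six}
The Cholesky inversion with Variant 4 is stable, with $p$ polynomial in $n$. For $t\ge4$ and $b\ge3$, the inversions with Variants 1, 2, 3, 5 and 6 are not stable, and they reach $\rho\ge2^{-10}u\sqrt{\kappa(A)}$ in IEEE arithmetic on the matrices above.
\end{theorem}

In double precision with $\delta=2^{-20}$, for instance, the residual in~\eqref{eq:example} is at least $32$, although $u\kappa(A)<0.005$. We also note that the recurrence of LAPACK's xTRTRI is Variant 4 for a lower triangular matrix, but the transpose of Variant 1 for an upper triangular one. The two storage options of xPOTRI thus fall on opposite sides of Theorem~\ref{thm:six}.

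\section{Analysis of an arbitrary variant - CHOLINV}\label{sec:lower}

One might hope to repair a fast variant with a few more tasks on its critical path. We now show that this fails, however much work is done elsewhere in the DAG.

Fix $t\ge3$ and $b\ge2$. We call {\em Cholesky inversion} any finite DAG made of the tasks of TILE\_POTRF and of further tasks of the types TRTRI, TRSM, TRMM, LAUUM, SYRK, GEMM, GEADD and COPY. Each further task has fixed scalar coefficients and at most three operands, possibly transposed. An operand is a tile of $A$, the identity tile, or the output of any other task. We require that, in exact arithmetic and for every SPD input, the designated outputs are the tiles $X_{ij}$, $i\ge j$, of $A^{-1}$, and that an operand treated as triangular, symmetric or nonsingular really is so. Work and storage are unlimited. On the other hand, there is no additional POTRF, and the DAG does not depend on $A$ or $u$.

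The last POTRF and its descendants, with their outputs, are called {\em late}. All other tasks and tiles are {\em early}. The {\em tail} $\tau$ is the largest number of tasks which follow the last POTRF on a path. By the critical path lengths of TILE\_POTRF~\cite{BL}, the critical path of the inversion is at least $3t-2+\tau$ in tasks and at least $9t-10+\tau$ in flop-based weights.

Assume that $3^\tau\le t-2$. An output tile then sees the early computation through only a few tiles. We will build two matrices on which these tiles agree to working precision, but whose inverses are too far apart.

We start with a family of inputs. For $\delta>0$ and $\theta=(g,h,s)$, with $g,h\in\mathbb R^{t-2}$ and $s>0$, consider the $t\times t$ matrices
\[
\ell(\theta)=\begin{bmatrix}1&&\\ g&\delta I&\\0&h^T&\sqrt s\end{bmatrix},
\qquad
\ell(\theta)^{-1}=\begin{bmatrix}1&&\\-g/\delta&I/\delta&\\ \frac{h^Tg}{\delta\sqrt s}&\frac{-h^T}{\delta\sqrt s}&\frac1{\sqrt s}\end{bmatrix},
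\]
and $a(\theta)=\ell(\theta)\ell(\theta)^T$. Let $z=(e_1-e_2)/\sqrt2\in\mathbb R^b$ and $\Pi=zz^T$. Our inputs are
\[
A(\theta,\theta')=a(\theta)\otimes(I-\Pi)+a(\theta')\otimes\Pi.
\]
This matrix is orthogonally similar to the direct sum of $a(\theta')$ and $b-1$ copies of $a(\theta)$. We will choose $\theta$ so that its rounding errors hide a change in $\theta'$. The exact Cholesky factor has the tiles $\ell_{ij}(\theta)(I-\Pi)+\ell_{ij}(\theta')\Pi$, except for $L_{tt}$, which is the Cholesky factor of $s(I-\Pi)+s'\Pi$.

We claim that, in exact arithmetic, every early tile has the form
\begin{equation}\label{eq:form}
f(\theta)(I-\Pi)+f(\theta')\Pi,
\end{equation}
where $f$ is a polynomial in $(g,h,s)$ whose coefficients are rational functions of $\delta$ without positive poles. This holds for the tiles of $A$, for the identity, and for the outputs $I$ and $\delta I$ of the first $t-1$ POTRFs. It is preserved by linear combinations, products and transposition. Finally, the entries $(1,2)$ and $(2,1)$ of~\eqref{eq:form} both equal $(f(\theta)-f(\theta'))/2$. So if an early tile is triangular for every input, then $f$ depends on $\delta$ alone. If the tile is also nonsingular for every input, its inverse again has the form~\eqref{eq:form}. The claim follows by induction.

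Next we count the early tiles that $X_{t1}$ sees. The entry $(t,1)$ of $a(\theta)^{-1}$ is $h^Tg/(\delta s)$. It depends on $g$ and is not a polynomial in $s$, so $X_{t1}$ is neither $L_{tt}$ nor an early tile. Let $\mathcal C$ consist of the task which outputs $X_{t1}$ and of its late ancestors, except the last POTRF. Let $\mathcal F$ be the set of early tiles read by the tasks of $\mathcal C$. A task whose only late operand is $L_{tt}$ reads at most two early tiles, and each further level of tasks at most triples this bound. Thus
\[
|\mathcal F|\le2\cdot3^{\tau-1}<t-2.
\]

We can now choose the two inputs. Consider the tiles of $\mathcal F$ whose polynomial $f$ depends on $\theta$; the others will be identical for the two inputs. Extracting the lowest order in $\delta$ from the nonconstant terms of $f$, we write
\[
f(\theta)=f(0)+\delta^\mu\big(f_0(\theta)+\delta f_1(\theta)\big).
\]
Here $\mu$ is an integer, $f_0$ is a nonzero real polynomial with $f_0(0)=0$, and the coefficients of $f_1$ stay bounded as $\delta\to0$. Let $c_f\in[-\infty,\infty]$ be the limit of $\delta^{-\mu}f(0)$ as $\delta\to0^+$.

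Since $|\mathcal F|<t-2$, there is a unit vector $v\in\mathbb R^{t-2}$ orthogonal to all the gradients $\nabla_gf_0(0)$. Since each $f_0$ is nonconstant, we can also fix $\theta$, with $s>0$, such that $f_0(\theta)\notin\{0,-2c_f\}$ for all these tiles. For $0<\eta\le\delta^2$, set
\[
\theta_0=(0,\delta v,\delta^2),\qquad\theta_1=(\eta v,\delta v,\delta^2),\qquad A_0=A(\theta,\theta_0),\qquad A_1=A(\theta,\theta_1).
\]
In what follows $\delta$ is small, and the constants may depend on the algorithm but not on $\delta$, $\eta$ or $u$. The formulas for $\ell$ and $\ell^{-1}$ show that $\delta^{-2}\le\kappa(A_1)=O(\delta^{-2})$. The tile $L_{tt}$ is the same for $A_0$ and $A_1$.

Let us compare the tiles of $\mathcal F$. On the segment from $\theta_0$ to $\theta_1$ we have $\theta'=O(\delta)$. By the choice of $v$, the derivative of $f$ in the direction $(v,0,0)$ is $O(\delta^{\mu+1})$ there. Hence
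\[
f(\theta')=f(0)+O(\delta^{\mu+1}),\qquad f(\theta_1)-f(\theta_0)=O(\eta\delta^{\mu+1}).
\]
The only entries of~\eqref{eq:form} which involve $\theta'$ are
\begin{align*}
\tfrac12\big(f(\theta)-f(\theta')\big)&=\tfrac12\delta^\mu\big(f_0(\theta)+O(\delta)\big),\\
\tfrac12\big(f(\theta)+f(\theta')\big)&=\tfrac12\delta^\mu\big(2\delta^{-\mu}f(0)+f_0(\theta)+O(\delta)\big).
\end{align*}
By the choice of $\theta$, both have modulus at least a positive constant times $\delta^\mu$. So there is a constant $C\ge1$ such that each entry of each tile of $\mathcal F$ changes by a relative amount at most $C\eta\delta$ when we pass from $A_1$ to $A_0$. Given $u\le\delta^3$, we take
\[
\eta=\frac u{16C\delta}\le\delta^2.
\]
The relative changes are then at most $u/16$.

We now run the algorithm on $A_1$, with the early tasks and the last POTRF performed exactly. We claim that the tasks of $\mathcal C$ can be rounded so that each returns its exact value for $A_0$. We argue by induction over the tasks, and over the entries within a task.

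An entry is obtained from a sum $x+\sum_j\pi_j$, where $x$ is an operand entry or zero and each $\pi_j$ is a product involving at most two entries. Its target value is $x(1+\xi)+\sigma$, where $|\xi|\le u/16$ and $\sigma=\sum_j\pi_j^0$. Each target product $\pi_j^0$ differs from $\pi_j$ by at most two factors within $u/16$ of one. There are three cases.
\begin{itemize}
\item If $x=0$, round each product to $\pi_j^0$ and add exactly.
\item If $|\sigma|\ge|x|/2>0$, round each product to $\pi_j^0(1+x\xi/\sigma)$ and add exactly. This is allowed because $(1+u/16)^2(1+u/8)-1\le u$.
\item If $|\sigma|<|x|/2$, round each product to $\pi_j^0$, and give the last addition the relative error $x\xi/(x+\sigma)$, of modulus at most $u/8$.
\end{itemize}
The divisors are diagonal entries of triangular operands, and these already have their values for $A_0$. For the first unknown of a TRSM there is no addition, and the division takes the error instead. A late COPY has a late operand and needs no correction. This proves the claim. The computed tile $\hat X_{t1}$ is therefore the tile $(t,1)$ of $A_0^{-1}$.

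It remains to measure the residual. From the formula for $\ell^{-1}$,
\[
a(\theta_0)^{-1}e_1=e_1,\qquad
a(\theta_1)^{-1}e_1=\Big(1+\frac{2\eta^2}{\delta^2},\ -\frac{2\eta}{\delta^2}v^T,\ \frac\eta{\delta^2}\Big)^T.
\]
Let $y=e_1\otimes z$ and $y'=e_t\otimes z$. Then $\|A_1^{-1}y\|\le4$ and $y'^TA_1^{-1}y=\eta/\delta^2$, whereas $y'^T\hat Xy=z^T\hat X_{t1}z=0$. Whatever the other tiles of $\hat X$ are,
\[
\frac\eta{\delta^2}=\big|y'^T(\hat XA_1-I)A_1^{-1}y\big|\le4\,\|\hat XA_1-I\|.
\]
Thus $\|\hat XA_1-I\|\ge u/(64C\delta^3)$, which is of order $u\kappa(A_1)^{3/2}$. For $u=\delta^3$ and $\delta\to0$, we get $u\kappa(A_1)\to0$ and $\rho/u\to\infty$, so the algorithm is not stable.

\begin{theorem}\label{thm:lower}
Let $t\ge3$ and $b\ge2$, and consider a Cholesky inversion, as defined in this section, with tail $\tau\le\log_3(t-2)$. There is $c>0$, depending on the algorithm, with the following property. For all $0<\delta\le c$ and $0<u\le\delta^3$, there are an SPD matrix $A$ with $\delta^{-2}\le\kappa(A)\le\delta^{-2}/c$ and a run in the standard model which either breaks down or ends with
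\[
\rho\ge c\,u\sqrt{\kappa(A)}.
\]
Consequently, the critical path of every stable Cholesky inversion exceeds $3t-2+\log_3(t-2)$ in tasks and $9t-10+\log_3(t-2)$ in flop-based weights.
\end{theorem}

The exponent $1/2$ cannot be increased, since Variant 1 has a tail of at most four tasks and satisfies~\eqref{eq:weak}.

\section{Application of the error analysis. A stable variant with a short critical path.}\label{sec:upper}

By Theorem~\ref{thm:criterion}, it is enough to compute each tile row of $T$ with a small residual in $TL=I$. Variant 4 does so by a substitution which, for the last row, takes order $t$ steps after the factorization. We replace it by a few long steps. To solve $WD=C$, where $D$ is a diagonal block of $L$ with an approximate inverse $Z$, we use
\[
\mathrm{SOLVE}(C,D,Z):\qquad Y\leftarrow CZ,\qquad R\leftarrow C-YD,\qquad W\leftarrow Y+RZ.
\]
Long steps cost extra flops, but only the last rows need very long ones. Algorithm~\ref{alg:stable} therefore moves through the early rows $m$ tiles at a time. These rows, once finished, serve as the approximate inverse for the last $m$ rows.

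\begin{algorithm}[htbp]
\KwIn{$A$, SPD, in $t\times t$ tiles, and an integer $1\le m\le t$.}
\KwResult{$X$, an approximation of $A^{-1}$.}
Split $1,\dots,t$ into $q=\lceil t/m\rceil$ consecutive groups $K_1,\dots,K_q$, all of size $m$ except possibly $K_1$\;
\emph{Step 1: compute $L$ by TILE\_POTRF}\;
\emph{Step 2a: invert the diagonal blocks}\;
\ForEach{group $K$}{
 $Z_{KK}\leftarrow L_{KK}^{-1}$ by Variant 1, with $Z_{ii}=L_{ii}\backslash I$\;
}
\emph{Step 2b: compute the rows of $T$}\;
\For{$i=1$ \KwTo $t$}{
 let $K_e$ be the group of $i$, and $J\leftarrow\{j\in K_e:j\le i\}$\;
 $T_{iJ}\leftarrow\mathrm{SOLVE}(I_{iJ},L_{JJ},Z_{JJ})$\;
 \uIf{$e<q$}{
  \For{$J=K_{e-1},\dots,K_1$}{
   $T_{iJ}\leftarrow\mathrm{SOLVE}(-\sum_{\max J<l\le i}T_{il}L_{lJ},\ L_{JJ},\ Z_{JJ})$\;
  }
 }
 \ElseIf{$q>1$}{
  $J\leftarrow\{1,\dots,t-m\}$\;
  $T_{iJ}\leftarrow\mathrm{SOLVE}(-\sum_{\max J<l\le i}T_{il}L_{lJ},\ L_{JJ},\ T_{JJ})$\;
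 }
}
\emph{Step 3: accumulate the product, starting from $X=0$}\;
\For{$i=1$ \KwTo $t$}{
 $X_{jl}\leftarrow X_{jl}+T_{ij}^TT_{il}$ for all $l\le j\le i$\;
}
\caption{Stable tile Cholesky inversion (out-of-place).}\label{alg:stable}
\end{algorithm}

We begin with the rounding errors. Put $\zeta=134\,t\varepsilon$ and assume that $(134\,t)^2\varepsilon k^2\le1$. Then
\[
\varepsilon\le\zeta,\qquad\zeta^2k^2\le\varepsilon,\qquad\zeta k^2\le1,\qquad67\,t\varepsilon k\le\tfrac12.
\]
We claim that if either $\|I-ZD\|\le\zeta k$ or $\|I-DZ\|\le\zeta k$, then SOLVE returns $W$ with
\begin{equation}\label{eq:solve}
\|C-WD\|\le66\,\varepsilon\|W\|\|L\|.
\end{equation}
By scaling we may take $\|L\|=1$, so that $\|D\|\le1$ and $\|D^{-1}\|\le k$. Let $F=I-ZD$. Because $DF=(I-DZ)D$, either hypothesis gives
\[
\|DF\|\le\zeta k,\qquad\|DF^2\|\le\zeta^2k^2\le\varepsilon,\qquad\|Z-D^{-1}\|\le\zeta k^2\le1.
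\]
In particular $\|Z\|\le2k$ and $\|ZD\|\le2$. Let $W_*=CD^{-1}$ and $w=\|W_*\|$, so that $\|C\|\le w$. Let $\Delta_1,\Delta_2,\Delta_3$ be the errors committed in the three assignments of SOLVE. Then $R=W_*DF-\Delta_1D+\Delta_2$, and~\eqref{eq:prod} gives in turn
\begin{gather*}
\|\Delta_1\|\le2\varepsilon kw,\qquad\|Y\|\le4w,\qquad\|\Delta_2\|\le5\varepsilon w,\\
\|R\|\le8\zeta kw,\qquad\|\Delta_3\|\le\varepsilon(4+16\zeta k^2)w\le20\varepsilon w.
\end{gather*}
The final residual is
\[
C-WD=W_*DF^2-\Delta_1DF-\Delta_2ZD-\Delta_3D,
\]
of norm at most $(1+2+10+20)\varepsilon w=33\varepsilon w$. It follows that $w\le\|W\|+33\varepsilon kw$, so $w\le2\|W\|$. This proves~\eqref{eq:solve}.

Every $Z_{JJ}$ satisfies the second hypothesis, by~\eqref{eq:subst}. Forming a right-hand side in row $i$ adds an error of at most $\varepsilon\|T_{i:}\|\|L\|$, where $T_{i:}$ is the whole tile row. So for $i\le t-m$, each block $(i,J)$ of $TL-I$ has norm at most $67\varepsilon\|T_{i:}\|\|L\|$. There are at most $t^2$ such blocks. The leading parts $T'$ and $L'$, of $t-m$ tile rows and columns, therefore satisfy
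\[
\|T'L'-I\|\le67\,t\varepsilon\|T'\|\|L\|\le67\,t\varepsilon k\,(1+\|T'L'-I\|).
\]
Thus $\|T'L'-I\|\le\zeta k$, which is the first hypothesis for the calls that use $T'$. Now~\eqref{eq:solve} holds for all calls, and the same computation on all rows gives $\|TL-I\|\le\zeta k$. By Theorem~\ref{thm:criterion} with $\varphi=\sqrt n\,\zeta$, the algorithm is stable for every $m$, with $p$ polynomial in $n$.

We turn to the critical path. Let $\lambda=\lceil\log_2(t+1)\rceil$, and take either $m=t$ or
\[
m=m_*=\min\Big(t,\ \big\lceil2\sqrt{t(\lambda+6)}\,\big\rceil\Big).
\]
If $m<t$, then $q\le2t/m$, and so $2q(\lambda+6)\le m$. To treat both weights at once, let $\beta=1$ and $r_i=3i-1$ when we count tasks, and let $\beta=6$ and $r_i=9i-5$ with flop-based weights.

In TILE\_POTRF, the column $i$ of $L$ is ready at time $r_i$, and $L_{ii}$ is ready at least one TRSM earlier. Row $i$ of $Z$ is also ready at time $r_i$. Indeed, by induction the update $L_{il}Z_{lj}$ can run from $r_l$ to $r_l+\beta$, and the update with $l=i-1$ leaves time for the final TRSM.

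In Step 2b, each tile of a product is a sum of at most $t+1$ terms. We compute the terms by independent GEMMs and add them along a binary tree, a possibility raised in~\cite{ABDKLR}. A product then fits in a slot of length $\Lambda=\beta+\lambda$. The first SOLVE of a row needs two products, since its $Y$ is a row of $Z$. Every other SOLVE needs four, including its right-hand side.

Let $s_i=r_t-\beta(t-i)$, so that $s_i-r_i\ge2(t-i)$. We start each row $i\le t-m$ at time $r_i$. It ends by
\[
r_i+4q\Lambda\le r_i+2m\le s_i.
\]
We start each row $i>t-m$ at time $s_i$, when $T'$ is complete. It ends by $s_i+6\Lambda$. The updates of Step 3 with row $i$ run from $s_i+6\Lambda$ to $s_i+6\Lambda+\beta$, and these intervals do not overlap. Thus the algorithm ends by
\[
r_t+6\Lambda+\beta=\begin{cases}3t+6\lambda+6&\text{in tasks,}\\9t+6\lambda+37&\text{in flop-based weights.}\end{cases}
\]
For $m=t$, every row has a single SOLVE. Then $6\Lambda$ becomes $2\Lambda$, and we obtain $3t+2\lambda+2$ and $9t+2\lambda+13$.

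Steps 1 and 3 each cost $n^3/3+O(t^2b^3)$ flops. In the right-hand sides of Step 2b, each product $T_{il}L_{lj}$ with $j<l\le i$ is formed at most once, which costs at most $n^3/3$ flops. Step 2a has $O(qm^3)$ tasks, the calls to SOLVE with $Z$ have $O(tqm^2)$, and those with $T'$ have $O(mt^2)$. The total is therefore $n^3(1+O(m/t))$. For $m=t$ there are no right-hand sides to form, and $Z$, the residuals and the corrections each cost $n^3/3$ to leading order, for a total of $\frac53n^3$.

Finally, this schedule needs $O(t^2)$ tiles of storage. The arrays $L$, $Z$, $T$, $X$ and the current $C$, $Y$, $R$ of all the rows fit in that space, so only the trees have to be counted. A product with $N$ GEMMs holds $O(N2^{-x}+t)$ tiles $x$ time units after its start. Each row has at most one active product, so the terms $O(t)$ add up to $O(t^2)$. The first $t-m$ rows start at distinct integer times, and hence so do their $\nu$-th products, for each $\nu\le4q$. These have $N\le mt$, and summing the geometric series gives $O(q\cdot mt)=O(t^2)$. The same argument applies to the last $m$ rows, with $\nu\le6$ and $N\le t^2$.

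\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:stable} is a stable Cholesky inversion, with $p$ polynomial in $n$. With $m=m_*$ it performs $n^3\big(1+O(\sqrt{(\log t)/t}\,)\big)$ flops, and it can be scheduled in $3t+6\lambda+6$ task steps with $O(t^2)$ tiles of storage. For $t\ge3$ and $b\ge2$, the smallest tail $\tau_*$ of a stable Cholesky inversion, in the sense of Section~\ref{sec:lower}, satisfies
\[
\log_3(t-2)<\tau_*\le2\lceil\log_2(t+1)\rceil+4.
\]
\end{theorem}

Table~\ref{tab:summary} collects these results.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{ccccc}
\hline\hline
Variant & Tasks & Flop-based weights & Total flops & Stable\\
\hline
1 & $3t+2$ & $9t+1$ & $n^3$ & no\\
2 & $3t+2$ & $9t+7$ & $n^3$ & no\\
3 & $3t+3$ & $9t+11$ & $n^3$ & no\\
4 & $5t$ & $18t-14$ & $n^3$ & yes\\
5 & $5t-3$ & $18t-19$ & $n^3$ & no\\
6 & $5t-2$ & $21t-24$ & $n^3$ & no\\
\hline
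$m=t$ & $\le3t+2\lambda+2$ & $\le9t+2\lambda+13$ & $\frac53n^3$ & yes\\
$m=m_*$ & $\le3t+6\lambda+6$ & $\le9t+6\lambda+37$ & $n^3$ & yes\\
\hline
any stable & $>3t-2+\log_3(t-2)$ & $>9t-10+\log_3(t-2)$ & any & yes\\
\hline
\end{tabular}
\caption{Critical path length and stability of CHOLINV (out-of-place, $t\ge4$, $b\ge3$). The lengths in the first six rows are from~\cite{BL}. The last row concerns the class of Section~\ref{sec:lower}. Total flops are given to leading order in $t$.}\label{tab:summary}
\end{table}

\section{Conclusion}

The Cholesky inversion can end a constant number of tasks after the factorization, and it can be stable. In the class we have studied, and for large $t$, it cannot do both: a bounded tail costs a factor of order $\sqrt{\kappa(A)}$ in the worst-case residual. Among the six classical variants, stability lengthens the critical path from about $3t$ tasks to $5t$. Algorithm~\ref{alg:stable} reduces this price to $O(\log t)$ tasks with the same leading flop count, and Theorem~\ref{thm:lower} shows that this order is optimal.

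Our results concern worst cases and task graphs. We report no experiments, and the saving in flops of $m=m_*$ over $m=t$ appears only for large $t$. The general lower bound is proved in the standard model, where rounding errors may be chosen freely within their bounds, while Section~\ref{sec:trtri} shows that actual IEEE rounding produces the loss for the classical variants. We do not know the exact constant in front of $\log t$, whether additional POTRF tasks can shorten a stable inversion, or whether a logarithmic tail can be achieved stably in-place.

\begin{thebibliography}{99}

\bibitem{BLKD} A.~Buttari, J.~Langou, J.~Kurzak, J.~Dongarra, A class of parallel tiled linear algebra algorithms for multicore architectures, Parallel Comput. 35 (2009) 38--53.

\bibitem{QO} G.~Quintana-Ort\'{\i}, E.~S. Quintana-Ort\'{\i}, R.~A. van de Geijn, F.~G. Van Zee, E.~Chan, Programming matrix algorithms-by-blocks for thread-level parallelism, ACM Trans. Math. Softw. 36~(3) (2009).

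\bibitem{BGG} P.~Bientinesi, B.~Gunter, R.~A. van de Geijn, Families of algorithms related to the inversion of a symmetric positive definite matrix, ACM Trans. Math. Softw. 35~(1) (2008).

\bibitem{ABDKLR} E.~Agullo, H.~Bouwmeester, J.~Dongarra, J.~Kurzak, J.~Langou, L.~Rosenberg, Towards an efficient tile matrix inversion of symmetric positive definite matrices on multicore architectures, arXiv:1002.4057 (2010).

\bibitem{BL} H.~Bouwmeester, J.~Langou, A critical path approach to analyzing parallelism of algorithmic variants. Application to Cholesky inversion, arXiv:1010.2000 (2010).

\bibitem{DH} J.~J. Du Croz, N.~J. Higham, Stability of methods for matrix inversion, IMA J. Numer. Anal. 12 (1992) 1--19.

\bibitem{H} N.~J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

\bibitem{PW} G.~Peters, J.~H. Wilkinson, On the stability of Gauss--Jordan elimination with pivoting, Comm. ACM 18 (1975) 20--24.

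\bibitem{KZ} A.~Kie{\l}basi\'nski, K.~Zi\c{e}tak, Numerical behaviour of Higham's scaled method for polar decomposition, Numer. Algorithms 32 (2003) 105--140.

\bibitem{BX} R.~Byers, H.~Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, SIAM J. Matrix Anal. Appl. 30 (2008) 822--843.

\bibitem{H95} N.~J. Higham, Stability of parallel triangular system solvers, SIAM J. Sci. Comput. 16 (1995) 400--413.

\bibitem{DDH} J.~Demmel, I.~Dumitriu, O.~Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007) 59--91.

\bibitem{Z} E.~Zhang, Accurate products, inaccurate inverse: emulated FP64 BLAS in blocked triangular inversion, arXiv:2611.31030 (2026).

\bibitem{M} W.~Miller, Computational complexity and numerical stability, SIAM J. Comput. 4 (1975) 97--107.

\bibitem{R} P.~Raghavan, Efficient parallel sparse triangular solution using selective inversion, Parallel Process. Lett. 8 (1998) 29--40.

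\bibitem{WSH} T.~Wicky, E.~Solomonik, T.~Hoefler, Communication-avoiding parallel algorithms for solving triangular systems of linear equations, arXiv:1612.01855 (2016).

\bibitem{JW} M.~Jankowski, H.~Wo\'zniakowski, Iterative refinement implies numerical stability, BIT 17 (1977) 303--311.

\bibitem{S} R.~D. Skeel, Iterative refinement implies numerical stability for Gaussian elimination, Math. Comp. 35 (1980) 817--832.

\end{thebibliography}

\end{document}
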